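# A Short Elementary Proof of the Extended Glivenko–Cantelli Theorem in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

*Cheng, Yan, and Yang (2014) proved an almost sure uniform rate for the empirical distribution function of kernel regression residuals. Their theorem assumes i.i.d. errors with a density, a uniform rate for the regression estimator, and conditions on the bandwidth and on the modulus of continuity of the error distribution function. We give a self-contained proof under the same assumptions. It consists of one moment count and one bracketing step, and uses no exponential inequality, maximal inequality, or earlier Glivenko–Cantelli theorem.*

**Keywords** Bracketing; Glivenko–Cantelli theorem; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62G30, 60F15.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge 1$, be independent and identically distributed (i.i.d.) observations from the regression model

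$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0\quad a.s., \tag{1.1}$$

with $X_i\in[0,1]$ and $m$ unknown. The errors $\varepsilon_i$ are i.i.d. and have a density, so their distribution function $G$ is continuous. As the errors are not observed, $G$ is estimated from residuals.

For residual-based estimators of $G$, weak convergence was studied by Akritas and Van Keilegom (2001) and consistency by Cheng (2002). Cheng et al. (2014) obtained an almost sure uniform rate under the assumptions recalled in Sec. 2. They split the difference between the empirical distribution functions of the residuals and of the errors into a fluctuation term and a drift term. Their proof then relies on two uniform results: the inequality of Dvoretzky et al. (1956), and the extended Glivenko–Cantelli lemma of Fabian and Hannan (1985).

The splitting can be avoided by a standard monotonicity comparison between a sample and a perturbation of it; see, for example, Bartl and Mendelson (2023, Lemma 3.1). That shortcut still needs a uniform rate for the errors themselves. The usual source is again the Dvoretzky–Kiefer–Wolfowitz inequality, whose sharp form is due to Massart (1990). Reeve (2024) gives a short proof of it by a reverse martingale and a minimax argument.

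Our purpose is to prove the theorem without any such input. We bracket the empirical distribution function of the residuals directly between two values of that of the errors, taken at quantiles of $G$. Only $n-1$ binomial proportions then have to be controlled, and expanding an even power does this.

The tools are classical. The quantile grid comes from the textbook proof of the Glivenko–Cantelli theorem. The closest forms of our bracketing step that we know are Lemmas 3.1 and 3.2 of Bartl and Mendelson (2023), which treat the perturbation and the grid separately. Proving strong laws by even moments goes back to Hausdorff (1914) and Cantelli (1917). The contribution here is only the short proof that results from combining these tools.

Given a kernel density $K$ and bandwidths $h_n>0$, the Nadaraya–Watson estimator and its error are

$$m_n(x):=\frac{\sum_{i=1}^nY_i\,K((x-X_i)/h_n)}{\sum_{i=1}^nK((x-X_i)/h_n)},\qquad d_n(x):=m_n(x)-m(x). \tag{1.2}$$

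The residuals are $\hat\varepsilon_i:=Y_i-m_n(X_i)=\varepsilon_i-d_n(X_i)$, $1\le i\le n$. Write

$$\hat G_n(t):=\frac1n\sum_{i=1}^nI(\hat\varepsilon_i\le t),\qquad G_n(t):=\frac1n\sum_{i=1}^nI(\varepsilon_i\le t).$$

Limits are as $n\to\infty$. Section 2 states the assumptions and the theorem, and Sec. 3 contains the proof.

## 2. Assumptions and Main Result

Put

$$\beta_n:=\sqrt{\frac{\log n}{nh_n}},\qquad \omega(\delta):=\sup_{t\in\mathbb R}\,[G(t+\delta)-G(t-\delta)],\quad \delta\ge0. \tag{2.1}$$

As in Cheng et al. (2014), we assume that

$$h_n\to0,\qquad\beta_n\to0, \tag{2.2}$$

that, for some constants $A$ and $A'$,

$$\sup_{x\in[0,1]}|d_n(x)|\le A\beta_n+A'h_n\quad\text{for all large }n,\quad a.s., \tag{2.3}$$

and that the bandwidth satisfies the condition displayed in their Note 1,

$$h_n\le\left(\frac{\log n}{n}\right)^{1/3}\quad\text{for all large }n. \tag{2.4}$$

**Note 1.** Condition (2.3) is a hypothesis of the original theorem as well; for sufficient conditions, see Härdle et al. (1988). The inequality in (2.4) is equivalent to $h_n\le\beta_n$. Hence (2.3) and (2.4) give, with $C:=1+|A|+|A'|$,

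$$\max_{1\le i\le n}|\hat\varepsilon_i-\varepsilon_i|\le C\beta_n\quad\text{for all large }n,\quad a.s. \tag{2.5}$$

**Theorem 2.1** (Cheng et al., 2014). *In model (1.1), suppose that (2.2)–(2.4) hold. Let $0<\alpha<1/2$ be such that*

$$(nh_n)^\alpha\,\omega(c\beta_n)\to0\quad\text{for every constant }c>0. \tag{2.6}$$

*Then*

$$(nh_n)^\alpha\sup_{t\in\mathbb R}|\hat G_n(t)-G(t)|\to0\quad a.s. \tag{2.7}$$

## 3. Proof

Let $G$ and $G_n$ take the values $0$ at $-\infty$ and $1$ at $+\infty$. Since $G$ is continuous, for each $n$ we can choose nonrandom points

$$-\infty=q_0<q_1<\dots<q_n=+\infty\qquad\text{with}\qquad G(q_j)=j/n.$$

Their dependence on $n$ is suppressed. Set

$$M_n:=\max_{0\le j\le n}|G_n(q_j)-j/n|,$$

and observe that the terms $j=0$ and $j=n$ vanish.

**Lemma 3.1.** *For every $0<\alpha<1/2$, $n^\alpha M_n\to0$ a.s.*

*Proof.* Fix an integer $p$ with $p(1-2\alpha)>2$. For given $n$ and $j$, the variables $\xi_i:=I(\varepsilon_i\le q_j)-j/n$ are independent and centered, and $|\xi_i|\le1$.

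Expand $(\xi_1+\dots+\xi_n)^{2p}$ into products $\xi_{i_1}\cdots\xi_{i_{2p}}$. A product in which some index occurs exactly once has mean zero. Every other product has mean at most $1$ and involves at most $p$ distinct indices. There are at most $n^pp^{2p}$ of the latter, since each is obtained by listing $p$ indices, repetitions allowed, and filling the $2p$ places from that list. Thus

$$E\,|G_n(q_j)-j/n|^{2p}\le p^{2p}n^{-p}.$$

Summing over $j$ and then over $n$ gives

$$E\sum_{n\ge1}(n^\alpha M_n)^{2p}\le p^{2p}\sum_{n\ge1}n^{1-p(1-2\alpha)}<\infty.$$

The series on the left is therefore finite a.s., so its terms tend to zero. □

*Proof of Theorem 2.1.* Suppose that $|\hat\varepsilon_i-\varepsilon_i|\le\delta$ for all $i\le n$. Given $t\in\mathbb R$, let $q_j$ be the last grid point with $q_j\le t-\delta$, and let $q_k$ be the first with $q_k\ge t+\delta$. Then

$$\varepsilon_i\le q_j\ \Longrightarrow\ \hat\varepsilon_i\le t\ \Longrightarrow\ \varepsilon_i\le q_k,$$

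and consequently

$$\frac jn-M_n\le G_n(q_j)\le\hat G_n(t)\le G_n(q_k)\le\frac kn+M_n.$$

Since also $j/n\le G(t)\le k/n$, we get $|\hat G_n(t)-G(t)|\le M_n+(k-j)/n$. By the choice of $j$ and $k$, we have $G(t-\delta)\le(j+1)/n$ and $G(t+\delta)\ge(k-1)/n$, so $(k-j)/n\le\omega(\delta)+2/n$. Hence

$$\sup_{t\in\mathbb R}|\hat G_n(t)-G(t)|\le M_n+\frac2n+\omega(\delta). \tag{3.1}$$

By (2.5), almost surely (3.1) applies with $\delta=C\beta_n$ for all large $n$. As $h_n\le1$ for large $n$, it follows that almost surely, for all large $n$,

$$(nh_n)^\alpha\sup_{t\in\mathbb R}|\hat G_n(t)-G(t)|\le n^\alpha M_n+2n^{\alpha-1}+(nh_n)^\alpha\omega(C\beta_n).$$

The right side tends to zero a.s. by Lemma 3.1 and (2.6). This proves (2.7). □

**Note 2.** Inequality (3.1) holds sample by sample and does not depend on how the residuals were formed. Thus, for any i.i.d. errors with continuous distribution function $G$, any residuals, and any $0<\alpha<1/2$,

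$$\sup_{t\in\mathbb R}|\hat G_n(t)-G(t)|\le\omega\Big(\max_{1\le i\le n}|\hat\varepsilon_i-\varepsilon_i|\Big)+o(n^{-\alpha})\quad a.s.$$

In particular, Theorem 2.1 remains true for any estimator $m_n$ that satisfies (2.3), the other assumptions being unchanged.

## References

Akritas, M. G., Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Stat.* 28:549–567.

Bartl, D., Mendelson, S. (2023). A uniform Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2312.06442 (version of September 2025).

Cantelli, F. P. (1917). Sulla probabilità come limite della frequenza. *Rend. Accad. Lincei* 26:39–45.

Cheng, F. (2002). Consistency of error density and distribution function estimators in nonparametric regression. *Stat. Prob. Lett.* 59:257–270.

Cheng, F., Yan, J., Yang, L. (2014). Extended Glivenko–Cantelli theorem in nonparametric regression. *Commun. Stat. Theory Methods* 43:3720–3725.

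Dvoretzky, A., Kiefer, J., Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Stat.* 27:642–669.

Fabian, V., Hannan, J. (1985). *Introduction to Probability and Mathematical Statistics*. New York: Wiley.

Härdle, W., Janssen, P., Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *Ann. Stat.* 16:1428–1449.

Hausdorff, F. (1914). *Grundzüge der Mengenlehre*. Leipzig: Veit.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18:1269–1283.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.
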